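# Log-Star Convex Phases Are Necessary and Sufficient to Learn Halfspaces with Adversarial Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many convex programs must one solve to learn a homogeneous halfspace to error $O(\mathrm{opt})+\epsilon$? One convex surrogate is known to be too few, and $O(\log(1/\epsilon))$ are enough. Ji, Ahn, Awasthi, Kale and Karp asked whether a constant number suffices. In a model that contains their algorithm and the earlier convex ones, we show that the right number for isotropic log-concave marginals is $\log^*(1/\epsilon)\pm O(1)$. For Gaussian marginals we determine the whole trade-off: the best approximation ratio with $r$ phases is $\Theta\big(\sqrt{\log^{(r)}(1/\mathrm{opt})}\big)$. The same trade-off holds for all statistical query algorithms of polynomial complexity that use $r$ rounds of adaptivity.

## 1 Introduction

### 1.1 Background and Motivation

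Let $\mathcal D$ be a distribution on $\mathbb R^d\times\{\pm1\}$ with a Gaussian or isotropic log-concave marginal and arbitrary labels. Write $h_w(x)=\mathrm{sign}\langle w,x\rangle$, $\mathrm{err}(h)=\Pr[h(x)\ne y]$ and $\mathrm{opt}=\min_{w\neq0}\mathrm{err}(h_w)$.

Awasthi, Balcan and Long [ABL17] reach error $O(\mathrm{opt})+\epsilon$ by solving $O(\log(1/\epsilon))$ hinge-loss problems, each restricted to a band around the previous solution. Diakonikolas, Kontonis, Tzamos and Zarifis [DKTZ20] replace this sequence by one non-convex objective. They also prove that one monotone convex surrogate cannot do the job: its minimizer can have error $\Omega(\mathrm{opt}\sqrt{\log(1/\mathrm{opt})})$ on Gaussian data.

Ji et al. [JAAKK22] showed that two convex programs give error $O(\mathrm{opt}\log(1/\mathrm{opt})+\epsilon)$. They posed the following open problem in their Section 5.

> "Is it possible to develop an algorithm relying on a small constant number of convex optimization phases that achieves $O(\mathrm{OPT}+\epsilon)$ risk?"

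The question needs a model, since otherwise one could find a good $\hat w$ by other means and then minimize $\|w-\hat w\|^2$. We let a phase use any convex loss of a linear predictor, adapted in any way to the earlier solutions. Below, $x_V$ is the projection of $x$ onto $V$.

**Definition 1.1 (Convex phases).** Let $V$ be the span of the earlier solutions, initially $\{0\}$. A *convex phase* specifies an objective
$$\mathcal C(w)=\mathbf E[\ell(x_V,y,\langle w,x\rangle)]+\mathcal R(w)$$
with the following properties.

1. The penalty $\mathcal R:\mathbb R^d\to\mathbb R\cup\{\infty\}$ is convex and invariant under the orthogonal maps that fix $V$ pointwise.
2. The loss $\ell$ is convex in its last argument, and $\ell(x_V,\pm1,\langle w,x\rangle)$ is integrable for every $w$. Whenever $\mathcal R(w)<\infty$, the functions $\ell(x_V,\pm1,\cdot)$ are almost surely differentiable at $\langle w,x\rangle$.

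The algorithm receives an arbitrary minimizer $w$ (it fails if there is none), together with the joint law of $(x_{V+\mathrm{span}(w)},y)$. An *$r$-phase convex algorithm* deterministically and adaptively chooses $r$ phases, and then outputs any hypothesis.

This allows logistic, square and hinge losses, the perceptron loss on domains avoiding the origin, reweighting, bands and trust regions. In particular, it covers the population versions of the label-noise algorithms of [ABL17, JAAKK22].

### 1.2 Our Contributions

Let $\log t=\max\{1,\ln t\}$, let $\log^{(r)}$ be its $r$-fold iterate, and let $\log^*t$ be the least $r\geq1$ with $\log^{(r)}t=1$. We first show that each phase can replace the approximation ratio by its logarithm.

**Theorem 1.2.** *Let $r\ge1$, $\epsilon>0$ and $\eta=\mathrm{opt}+\epsilon$.*

*(a) For the standard Gaussian marginal, $r$ convex phases achieve error $O\big(\eta\sqrt{\log^{(r)}(1/\eta)}\big)$. So do $r$ rounds of $\mathrm{poly}(d/\epsilon)$ statistical queries of tolerance $\mathrm{poly}(\epsilon/d)$.*

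*(b) For every isotropic log-concave marginal, $r+1$ convex phases achieve error $O(\eta\log^{(r)}(1/\eta))$.*

*The algorithms do not need to know $\mathrm{opt}$. Given samples, they run in time $\mathrm{poly}(d/\epsilon)$ and succeed with probability $0.99$.*

Our main result is a matching lower bound.

**Theorem 1.3.** *There is an absolute constant $c>0$ with the following property. Let $d\ge r+1$ and $\eta\in(0,1/2)$. For every $r$-phase convex algorithm, there are a distribution with standard Gaussian marginal and $\mathrm{opt}\le\eta$, and a valid choice of minimizers, for which the algorithm fails or has error at least $c\,\eta\sqrt{\log^{(r)}(1/\eta)}$.*

The constants do not depend on $r$. Taking $\eta=\epsilon$ in Theorem 1.3, we conclude that $\log^*(1/\epsilon)\pm O(1)$ phases are necessary and sufficient for error $O(\mathrm{opt})+\epsilon$. The Gaussian satisfies the assumptions of [JAAKK22], so in this model the answer to their question is no.

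The same barrier appears without convexity or symmetry. A *statistical query* (SQ) of tolerance $\tau$ returns the mean of a $[-1,1]$-valued function of $(x,y)$ to within $\tau$. An *$r$-round* algorithm submits its queries in $r$ adaptively chosen batches.

**Theorem 1.4.** *For every integer $K\ge1$ there are $c_K,d_K>0$ with the following property. Let $d\ge\max\{d_K,r^4\}$ and $\eta\in(0,1/2)$. Consider a randomized $r$-round SQ algorithm making at most $d^K$ queries of tolerance $d^{-K}$. There are a distribution with standard Gaussian marginal and $\mathrm{opt}\le\eta$, and a valid oracle, for which its error is at least $c_K\,\eta\sqrt{\log^{(r)}(1/\eta)}$ with probability at least $2/5$.*

Hence constant-factor learning also has SQ round complexity $\log^*(1/\epsilon)\pm O(1)$. Solving one convex program may take many SQ rounds, so Theorem 1.4 does not imply Theorem 1.3.

**Table 1.** Worst-case error against the number of convex phases, with $\eta=\mathrm{opt}+\epsilon$.

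| Marginal | Phases | Error | Source |
|---|---|---|---|
| Gaussian | one monotone surrogate | $\Omega(\mathrm{opt}\sqrt{\log(1/\mathrm{opt})})$ | [DKTZ20] |
| Log-concave | $2$ | $O(\eta\log(1/\eta))$ | [JAAKK22] |
| Log-concave | $O(\log(1/\epsilon))$ | $O(\eta)$ | [ABL17] |
| Gaussian | $r$ | $\Theta\big(\eta\sqrt{\log^{(r)}(1/\eta)}\big)$ | Thms 1.2, 1.3 |
| Log-concave | $r+1$ | $O(\eta\log^{(r)}(1/\eta))$ | Thm 1.2 |

### 1.3 Overview of Techniques

We start from the idea behind the lower bound of [DKTZ20]. A corrupted point at distance $T$ from the origin has leverage $T$ on a convex objective, and one such corruption misleads every convex loss at once. With noise rate $\eta$, the Gaussian tails have room for $T\approx\sqrt{\log(1/\eta)}$.

Now suppose that the learner knows the target to within angle $\theta$. Only a band of width $\theta$ matters, and the noise rate inside it is $\eta/\theta$. Applying the same idea inside the band should leave an uncertainty of $\eta\sqrt{\log(\theta/\eta)}$. Our algorithms follow this recursion.

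Making the recursion a lower bound raises two difficulties. New noise must preserve all earlier answers exactly, and a later phase might exploit the earlier noise. We tilt the target in a fresh direction and corrupt the tails of that direction, cancelling the tilt's first moment. The earlier noise is independent of the fresh coordinate, so by convexity it can only pull the next minimizer away from the tilt. What remains is a planar inequality valid for all convex functions (Lemma 4.1).

For statistical queries we cancel any fixed number of moments. This hides each direction until the preceding one has been found.

### 1.4 Related Work

The case $r=1$ of Theorem 1.2(a) is the averaging algorithm, analyzed on the sphere in [KKMS08]. Our algorithms use known steps: bands [ABL17], Gaussian reweighting [DKS18], and the perceptron loss with its noise decomposition [JAAKK22]. Earlier localization schemes, such as [ABL17, DKKLZ23], shrink the scale by a constant factor per phase. The gain in Theorem 1.2 comes from a much faster schedule.

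Moment matching is the standard route to Gaussian SQ lower bounds [DKS17, DKPZ21]. Our correction on an interval of length about $\sqrt{\log}$ follows the robust mean estimation bound of [DKS17]. Revealing one hidden direction per round goes back to Nemirovski [Nem94]. Lower bounds on interaction are known for masked parities [KLNRS11], pointer chasing [JMR20] and distribution-free halfspaces [DF19, DF20]. We are not aware of an earlier one for constant-factor learning of Gaussian halfspaces.

## 2 Preliminaries and Notation

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail, and let $\angle(u,v)$ be the angle between $u$ and $v$. Let $w^*$ be an optimal unit vector and $y^*=h_{w^*}(x)$. We use the following standard bounds [LV07, KLT09].

**Fact 2.1.** *There are absolute constants $U,R$ such that every two-dimensional marginal of an isotropic log-concave distribution has density at least $1/U$ on the disc of radius $R$, and at most $Ue^{-\|x\|/U}$ everywhere.*

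It follows that $\Pr[h_u\ne h_v]=\Theta(\angle(u,v))$, and that for orthonormal $e,e'$,
$$\Pr\big[|\langle e,x\rangle|\le s,\ |\langle e',x\rangle|\ge t\big]=O(se^{-t/U}).\tag{1}$$

In the lower bounds $x$ is standard Gaussian, so $\Pr[h_u\ne h_v]=\angle(u,v)/\pi$. We identify a distribution with its *label function* $F(x)=\mathbf E[y\mid x]$. The triangle inequality gives the next claim.

**Claim 2.2.** *Let $v^\pm=v_0\pm\theta u$ be unit vectors, where $u\perp v_0$ is a unit vector. If $h_{v^\pm}$ has error at most $\xi$ under $F^\pm$, then every hypothesis has error at least $\theta/\pi-\xi$ under $F^+$ or $F^-$.*

**Scales for the lower bounds.** Put $\Lambda_j=\log^{(j)}(1/\eta)$. By rescaling $\eta$, it suffices to build instances with $\mathrm{opt}=O(\eta)$. We may assume that $\Lambda_r$ exceeds a large constant, which depends on $K$ in Theorem 1.4. Otherwise, flipping the labels of a halfspace independently with probability $\eta$ already proves the bound. Define
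$$\theta_0=1,\qquad \theta_j=\eta\Lambda_j^{1/4}\ \ (0<j<r),\qquad \theta_r=\eta\Lambda_r^{1/2},$$
and define $T_j>0$ by $\theta_{j-1}/\eta=e^{20T_j^2}$ for $1\le j\le r$. Then $T_j=\Theta(\sqrt{\Lambda_j})$ is large, and
$$\frac{\theta_j}{\theta_{j-1}}\le e^{-19T_j^2},\qquad \sum_{i\ge j}\theta_i\le2\theta_j,\qquad \sum_{j=1}^r\frac{\theta_j}{T_j}=O\Big(\eta+\eta\sum_{0<j<r}\Lambda_j^{-1/4}\Big)=O(\eta).\tag{2}$$

## 3 Log-Star Convex Phases Suffice

We may assume that $\eta$ is below a small constant, since Theorem 1.2 is otherwise trivial. We may also assume $r\le\log^*(1/\epsilon)$. In this section $K$ denotes a sufficiently large absolute constant.

**Lemma 3.1 (One Gaussian phase).** *Let $w$ be a unit vector, and let $s\in[K\eta,1]$ satisfy $\sin\angle(w,w^*)\le s$. Put $\omega(x)=\exp(-(s^{-2}-1)\langle w,x\rangle^2/2)$. The minimizer $w'$ of $\mathbf E[\omega(x)(y-\langle w',x\rangle)^2]$ satisfies*
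$$\angle(w',w^*)=O\big(\eta\sqrt{\log(s/\eta)}\big).$$
*This remains true if $w'$ is computed from an $\epsilon^2$-accurate estimate of $\mathbf E[\omega yx]$.*

*Proof.* Let $A=I-(1-s)ww^\top$. We have $\mathbf E\,\omega=s$, and under the reweighted law $x=Ag$ with $g$ standard Gaussian. Therefore $w'=A^{-1}\chi$, where $\chi=s^{-1}A^{-1}\mathbf E[\omega yx]$ is the reweighted mean of $yg$.

Under this law $y^*=\mathrm{sign}\langle Aw^*,g\rangle$, and $y\ne y^*$ has probability at most $q=\eta/s$. Put $N=\|Aw^*\|\le2s$. Then
$$\chi=\sqrt{2/\pi}\,Aw^*/N+\xi,\qquad \|\xi\|\le2\int_0^\infty\min\{q,2\bar\Phi(t)\}\,dt=O\big(q\sqrt{\log(1/q)}\big).$$
The estimation error adds at most $\epsilon^2/s^2\le q$ to this bound. For large $K$ we have $\|\xi\|\le1/4$.

Now $Nw'=\sqrt{2/\pi}\,w^*+NA^{-1}\xi$, and the second term has norm at most $2\|\xi\|\le1/2$. Since $A^{-1}\xi=\xi+(1/s-1)\langle\xi,w\rangle w$, the component of that term orthogonal to $w^*$ has norm at most $2N\|\xi\|\le4s\|\xi\|$. Hence the angle is at most $16s\|\xi\|$. ∎

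**Lemma 3.2 (One log-concave phase).** *Fix a constant $D\ge1$. Let $w$ be a unit vector making an acute angle with $w^*$, and let $\sigma\in[\eta,D]$ satisfy $\tan\angle(w,w^*)\le\sigma$. Let $B=\{x:|\langle w,x\rangle|\le K\sigma\}$. Suppose that $w'$ minimizes, to within $\epsilon^2$,*
$$\mathcal C(w')=\mathbf E[\mathbb 1_B\,(-y\langle w',x\rangle)_+]\quad\text{over}\quad\{w+g:\ g\perp w,\ \|g\|\le\sigma\}.$$
*Then $\angle(w',w^*)=O(\eta\log(\sigma/\eta))$.*

*Proof.* The vector $w^\circ=w^*/\langle w,w^*\rangle$ is feasible. Let $\Delta=\|w'-w^\circ\|\le2\sigma$. Both vectors lie in an affine hyperplane at distance $1$ from the origin and have norm at most $1+D$. So their angle is $\alpha=\Theta(\Delta)$. From $(-yt)_+=(-y^*t)_++\mathbb 1\{y\ne y^*\}y^*t$ we get
$$\epsilon^2\ge\mathcal C(w')-\mathcal C(w^\circ)\ge\underbrace{\mathbf E[\mathbb 1_B(-y^*\langle w',x\rangle)_+]}_{I_1}-\underbrace{\mathbf E[\mathbb 1_B\mathbb 1\{y\ne y^*\}|\langle w'-w^\circ,x\rangle|]}_{I_2}.$$
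Since $w'-w^\circ\perp w$, (1) gives
$$I_2\le\Delta\int_0^\infty\min\{\eta,O(\sigma e^{-t/U})\}\,dt=O(\Delta\eta\log(\sigma/\eta)).$$

To bound $I_1$, project onto $\mathrm{span}(w',w^\circ)$. Let $Q$ be the part of the disagreement wedge with radius in $[R/2,R]$ and with angle in $[\alpha/4,\alpha/2]$ from the boundary of $h_{w'}$. Then $\Pr[Q]=\Omega(\Delta)$. On $Q$ we have $|\langle w',x\rangle|=\Omega(\Delta)$ and $|\langle w^*,x\rangle|\le|\langle w^\circ,x\rangle|\le R\Delta$.

Write $w-w^\circ=\beta w^*+\beta'e$, with $e\perp w^*$ a unit vector and $|\beta|,|\beta'|\le\sigma$. On $Q$ we have $|\langle w,x\rangle|\le\sigma(3R+|\langle e,x\rangle|)$. By (1), $\Pr[Q\setminus B]=O(\Delta e^{-K/U})\le\Pr[Q]/2$. Thus $I_1=\Omega(\Delta^2)$, and $\Delta=O(\eta\log(\sigma/\eta))$ follows. ∎

*Proof of Theorem 1.2.* After each phase, normalize the solution to get $w_j$, and compute an estimate $e_j\in[\mathrm{err}(h_{w_j})+\epsilon,\ \mathrm{err}(h_{w_j})+2\epsilon]$. Then $e_j\ge\eta$ and $\angle(w_j,w^*)=O(e_j)$.

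We will use the following observation. If $E_0=1/\eta$ and $E_j\le C\log E_{j-1}$, then $E_j\le C'\log^{(j)}(1/\eta)$ for all $j$. This follows by induction for any $C'\ge1$ with $C(1+\ln C')\le C'$.

(a) Apply Lemma 3.1 first with $s=1$, which needs no initial vector. Afterwards let $s$ be $\min\{1,Ke_{j-1}\}$ rounded up to a power of two. The ratios $E_j=e_j/\eta$ satisfy $E_j\le C\sqrt{\log E_{j-1}}$. The observation bounds $E_{r-1}$, and one more step gives the claimed error.

For the SQ version, round $j$ asks for $\mathrm{err}(h_{w_{j-1}})$ and, at the same time, for $\mathbf E[\omega yx]$ at all $O(\log(1/\epsilon))$ possible values of $s$. Truncating coordinates at $O(\sqrt{\log(d/\epsilon)})$ makes the queries bounded.

(b) The first phase is least squares, whose solution is $\mathbf E[yx]$. This vector has norm at most $1$. Its inner product with $w^*$ is at least $\mathbf E|\langle w^*,x\rangle|-2\sqrt{\mathrm{opt}}=\Omega(1)$. So Lemma 3.2 applies with $\sigma=D$ for an absolute constant $D$.

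From then on all angles are $O(\eta\log(1/\eta))$, and the lemma applies with $\sigma=\min\{D,Ke_{j-1}\}$. The observation, with $E_j=e_{j+1}/\eta$, gives the claimed error. Finally, each perceptron objective has a domain of constant radius and stochastic subgradients of second moment at most $d$. Projected SGD therefore solves it in time $\mathrm{poly}(d/\epsilon)$. ∎

## 4 Fewer Convex Phases Do Not Work

The core of Theorem 1.3 is a planar construction. We tilt a threshold by $\rho$ and add noise of mass $O(\rho/T)$. After this, no convex loss prefers the tilt $\rho$ to the tilt $4\rho/5$.

**Lemma 4.1 (One noise for all convex losses).** *Let $T$ be sufficiently large, $0<\rho\le e^{-10T^2}$ and $|t_0|\le T$. Put $p=1/T$, $n=\sqrt{1+\rho^2}$ and $\kappa=\rho^2e^{2T^2}$. Let $a,b$ be independent standard normals, and let $y_0=\mathrm{sign}(a-t_0)$. There is a function $\tau$ such that the label*
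$$y=\begin{cases}\mathrm{sign}(a+\rho b-nt_0)&\text{with probability }1-p,\\ \mathrm{sign}(a-\tau(b))&\text{with probability }p\end{cases}$$
*has the following properties.*

1. *$\mathbf E\,y=\mathbf E\,y_0$, $\ \mathbf E[yb]=0$, and $\mathbf E[ya]=\lambda\,\mathbf E[y_0a]$ for some $\lambda\in[1-\kappa,1]$.*
2. *$\Pr[\mathrm{sign}(a-\tau(b))\ne y_0]\le\rho\varphi(t_0)$.*
3. *For every convex $g$ and $s\in\{\pm1\}$, the map $\psi\mapsto\mathbf E[g(a+\psi b)\mathbb 1\{y=s\}]$ is non-decreasing on $[4\rho/5,6\rho/5]$.*

*Proof.* All $o(1)$ terms are uniform as $T\to\infty$. Let $M_0=\bar\Phi(t_0)$ and $M_1(b)=\bar\Phi(nt_0-\rho b)$. By rotation invariance, $\mathbf E M_1=M_0$ and $m_1:=\mathbf E[bM_1]=\rho\varphi(t_0)/n$. Let $I=[T,T+1]$ and $\gamma=\mathbf E[b\,\mathbb 1\{b\in I\}]=(1-o(1))\varphi(T)$. Define $m$, $\delta$, $M_2$ and $\tau$ by
$$2pm\gamma=(1-p)m_1,\qquad\delta=\frac m{\varphi(t_0)},\qquad \bar\Phi(\tau(b))=M_2(b)=M_0-m\,\mathrm{sign}(b)\mathbb 1\{|b|\in I\}.$$
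Then $\rho e^{T^2/2}\le\delta\le\rho e^{T^2}$, so $\varphi=(1+o(1))\varphi(t_0)$ on $[t_0-2\delta,t_0+2\delta]$. Hence $\tau$ is well defined. It equals $t_0+(1+o(1))\delta\,\mathrm{sign}(b)$ for $|b|\in I$, and $t_0$ otherwise.

*Properties 1 and 2.* The first two identities hold by construction. The first branch multiplies $\mathbf E[y_0a]$ by $1/n$. The second moves mass at most $m$ across the threshold and preserves $\Pr[y=1]$, so
$$\mathbf E[a(\mathbb 1\{a>\tau\}-\mathbb 1\{a>t_0\})]=\mathbf E[(a-t_0)(\mathbb 1\{a>\tau\}-\mathbb 1\{a>t_0\})]\in[-2\delta m,0].$$
Thus $1\ge\lambda\ge1-\rho^2/2-2p\delta^2\ge1-\kappa$. The probability in Property 2 is $m\Pr[|b|\in I]\le2m\gamma/T\le m_1$.

*Property 3.* Since $\mathbf E[b\,\mathbb 1\{y=s\}]=0$, an affine $g$ gives a constant map. Every convex function is an affine function plus a nonnegative mixture of hinges $(\cdot-t)_+$ and $(t-\cdot)_+$, and these two differ by an affine function. Differentiating in $\psi$, it suffices to prove that
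$$\Gamma:=\mathbf E[b\,\mathbb 1\{a+\psi b>t\}\mathbb 1\{y=s\}]\ge0\quad\text{for all }t.$$
The construction is symmetric under negating $a,b,t_0$ and $y$. Together with $\mathbf E[b\,\mathbb 1\{y=s\}]=0$, this lets us assume $s=1$.

Put $A(b)=\bar\Phi(t-\psi b)$ and $J(M)=-\mathbf E[b(M-A)_+]$. Given $b$, in branch $i$ the event $\{a+\psi b>t,\ y=1\}$ has probability $\min\{A,M_i\}=M_i-(M_i-A)_+$. Since $(1-p)\mathbf E[bM_1]+p\,\mathbf E[bM_2]=0$,
$$\Gamma=(1-p)J(M_1)+pJ(M_0)+pX,\qquad X:=J(M_2)-J(M_0).$$
The integrand of $X$ is nonnegative, because $b(M_2-M_0)\le0$. Gaussian integration by parts gives
$$J(M_0)=\mathbf E[\psi\varphi(t-\psi b)\mathbb 1\{t-\psi b>t_0\}]\ge0,$$
$$J(M_1)=\mathbf E\big[\big(\psi\varphi(t-\psi b)-\rho\varphi(nt_0-\rho b)\big)\mathbb 1\{(\rho-\psi)b>nt_0-t\}\big].$$

*Case $t\ge t_0+2\delta$.* For $|b|\in I$ we have $\psi|b|=o(\delta)$, so $A\le\min\{M_0,M_2\}$. Hence $pX=2pm\gamma=(1-p)m_1$. Also $J(M_1)\ge-\mathbf E[\rho\varphi(nt_0-\rho b)]=-m_1$. So $\Gamma\ge0$.

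*Case $t_0-\delta/2\le t<t_0+2\delta$.* For $-b\in I$ we have $M_2=M_0+m$ and $A\le\bar\Phi(t_0-\delta/2)\le M_0+(1/2+o(1))m$. These values of $b$ alone give
$$pX\ge(1/2-o(1))\,pm\gamma=(1/4-o(1))\,\rho\varphi(t_0).$$
Since $\varphi$ is Lipschitz and $\delta=o(\varphi(t_0))$,
$$|J(M_1)|\le|\psi-\rho|\varphi(t_0)+O(\rho\delta)\le(1/5+o(1))\,\rho\varphi(t_0).$$
So $\Gamma\ge0$.

*Case $t<t_0-\delta/2$.* Let $\zeta=(t_0-t)/\rho\ge e^{T^2/2}/2$. The indicator in $J(M_1)$ forces $|b|\ge5(\zeta-\rho T)\ge4\zeta$, so $J(M_1)\ge-\rho e^{-8\zeta^2}$. Restricting $J(M_0)$ to $-b\in(\rho\zeta/\psi,\ \rho\zeta/\psi+1]$ gives
$$pJ(M_0)\ge p\,\psi\,\varphi(T+1)\,\varphi(5\zeta/4+1)\ge\rho e^{-\zeta^2}.$$
Again $\Gamma\ge0$. ∎

We now apply this construction on each slice parallel to the directions that the learner does not know. A *configuration* consists of:

- a subspace $W$ and a unit vector $u\perp W$;
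- a unit vector $v=v_W+\theta u$ with $\theta>0$;
- a label function $F=\omega h_v+G$, where $\omega\in[0,1]$ depends only on $x_W$, the function $G$ depends only on $(x_W,\langle u,x\rangle)$, and $|G|\le1-\omega$.

Here $W$ will contain the solutions found so far, and $G$ will collect the earlier noise.

**Lemma 4.2 (Surviving one phase).** *Take a configuration with $\theta\ge\theta_{j-1}$ and $\dim W\le d-2$. There are a unit vector $v'$, a label function $F'=\omega'h_{v'}+G'$ and a number $\kappa\in[0,1]$ with the following properties.*

1. *$\mathbf E[F'\mid x_W]=\mathbf E[F\mid x_W]$ and $\mathbf E[F'x_{W^\perp}\mid x_W]=(1-\kappa)\,\mathbf E[Fx_{W^\perp}\mid x_W]$.*
2. *$\|v'-v\|\le6\theta_j$, and every unit vector $v^*$ with $\|v^*-v\|\le12\theta_j$ satisfies*
$$\mathbf E|G'-(1-\omega')h_{v^*}|\le\mathbf E|G-(1-\omega)h_{v^*}|+O(\theta_j/T_j).$$
3. *Suppose that a convex phase with $V\subseteq W$ has a minimizer under $F'$. Then some minimizer lies in a subspace $W'\supset W$ of dimension $\dim W+1$, such that $W',v',\omega',G'$ form a configuration with $\mathrm{dist}(v',W')\ge\theta_j$.*

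*Proof.* Take a unit vector $u'$ orthogonal to $W$ and $u$. We use Lemma 4.1 with
$$T=T_j,\quad\rho=6\theta_j/\theta,\quad a=\langle u,x\rangle,\quad b=\langle u',x\rangle,\quad t_0=-\langle v_W,x\rangle/\theta.$$
By (2), $\rho\le e^{-10T^2}$. Put $v'=v_W+\theta(u+\rho u')/n$. Then $h_v=\mathrm{sign}(a-t_0)$, $h_{v'}=\mathrm{sign}(a+\rho b-nt_0)$ and $\|v'-v\|\le\theta\rho=6\theta_j$.

Let $Z$ be the event $|t_0|\le T$, which depends only on $x_W$. On $Z$, put $N=\mathrm{sign}(a-\tau(b))$ and $H=(1-p)h_{v'}+pN$, and take $\lambda$ from Lemma 4.1. Off $Z$, put $H=h_v$ and $\lambda=1$. Let $\mu=(1-\kappa)/\lambda\in[1-\kappa,1]$. Writing $\bar f=\mathbf E[f\mid x_W]$, define
$$F'=(1-\kappa)G+\kappa\bar G+\omega\big(\mu H+(1-\mu)\bar h_v\big),\qquad\omega'=\omega\mu(1-p)\mathbb 1_Z,$$
and $G'=F'-\omega'h_{v'}$. Then $|G'|\le1-\omega'$. Property 1 follows from Lemma 4.1(1) and the choice of $\mu$.

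*Property 2.* With $h^*=h_{v^*}$,
$$\begin{aligned}G'-(1-\omega')h^*={}&(1-\kappa)\big(G-(1-\omega)h^*\big)+\kappa\big(\bar G-(1-\omega)h^*\big)+\omega(1-\mu)(\bar h_v-h^*)\\&+\omega\mu p\,\mathbb 1_Z(N-h^*)+\omega\mu\,\mathbb 1_{Z^c}(h_v-h^*).\end{aligned}$$
Both $v$ and $v^*$ are within $2\theta$ of $W$. So resampling $x_{W^\perp}$ changes $h_v$ or $h^*$ with probability $O(\theta)$, and both $\mathbf E|\bar h^*-h^*|$ and $\mathbf E|\bar h_v-h^*|$ are $O(\theta)$. By Jensen's inequality, the first three terms contribute at most $\mathbf E|G-(1-\omega)h^*|+O(\kappa\theta)$. Moreover, $\kappa\theta=6\theta_j\rho e^{2T^2}\le\theta_j/T$.

Since $t_0\sim\mathcal N(0,\theta^{-2}-1)$, we have $\mathbf E\,\varphi(t_0)=\theta\varphi(0)$. By Lemma 4.1(2), the fourth term contributes at most $p(2\rho\theta+\mathbf E|h_v-h^*|)=O(\theta_j/T)$.

For the fifth term, let $x'$ be the projection of $x$ onto $\mathrm{span}(u,v,v^*)$. If $h_v\ne h^*$, then $|\langle v,x\rangle|\le|\langle v-v^*,x\rangle|\le\theta\|x'\|$, and hence $|t_0|\le2\|x'\|$. The event $h_v\ne h^*$ depends only on the direction of $x'$, which is independent of its norm. So this term contributes at most $2\Pr[h_v\ne h^*]\Pr[\|x'\|\ge T/2]=O(\theta_j/T^2)$.

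*Property 3.* The objective is convex and invariant under the reflection that negates the orthogonal complement of $W+\mathrm{span}(u,u')$. So it has a minimizer of the form $w=w_W+\alpha u+\beta u'$.

Given $x_W$, the label is drawn as in Lemma 4.1 with probability $\omega\mu\mathbb 1_Z$. Otherwise it is drawn from a law that does not depend on $b$. Split the expected loss into these two parts. The second part and $\mathcal R$ are convex and even in $\beta$, hence non-decreasing in $|\beta|$.

Suppose that $\alpha\ne0$ and $\beta/\alpha\in(4\rho/5,6\rho/5)$. Apply Lemma 4.1(3) to $g(t)=\ell(x_V,s,\langle w_W,x\rangle+\alpha t)$. It shows that replacing $\beta$ by $4\rho\alpha/5$ does not increase the first part either. So we may assume that $(\alpha,\beta)$ lies on a line through the origin whose slope is not in $(4\rho/5,6\rho/5)$.

Let $W'$ be the sum of $W$ and that line. The sine of the angle between the line and $(1,\rho)$ is at least $\rho/6$, so $\mathrm{dist}(v',W')\ge\theta\rho/6=\theta_j$. The normal to the line in $\mathrm{span}(u,u')$ completes the new configuration. ∎

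*Proof of Theorem 1.3.* Start with $W_0=\{0\}$, a unit vector $v_0=u$, $\omega=1$ and $G=0$. For $j=1,\dots,r$, apply Lemma 4.2 to obtain $F_j$ and $v_j$. Answer the $j$-th phase with the minimizer from Property 3 and the projected law under $F_j$, and set $W_j=W'$. If the phase has no minimizer, stop.

*The noise is small.* By (2), $\|v_i-v_{j-1}\|\le12\theta_j$ for all $j\le i$. Summing Property 2 with $v^*=v_i$ gives $\mathbf E|F_i-h_{v_i}|=O(\sum_j\theta_j/T_j)=O(\eta)$. So $h_{v_i}$ has error $O(\eta)$ under $F_i$.

*Earlier answers stay valid.* Consider one step from $F$ to $F'$. By Property 1, the law of $(x_W,y)$ is unchanged. Let $w\in W$ minimize an earlier phase under $F$. The derivative of the loss at $\langle w,x\rangle$ has the form $g_0(x_W)+y\,g_1(x_W)$. By convexity and dominated convergence, the expected loss is differentiable at $w$, with gradient
$$\nabla=\mathbf E[(g_0+Fg_1)x]=\nabla_W+\nabla_{W^\perp}.$$
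Optimality of $w$ means that $-\nabla\in\partial\mathcal R(w)$. Under $F'$ the gradient is $\nabla_W+(1-\kappa)\nabla_{W^\perp}$, by Property 1. The set $\partial\mathcal R(w)$ is convex and invariant under negating $W^\perp$, so it contains the negative of this vector too. Thus $w$ is still a minimizer.

*Conclusion.* If we stopped at step $j$, the algorithm fails on $F_j$. Otherwise, reflect $F_r$ by negating the final direction $u\perp W_r$. This preserves every answer, because all solutions lie in $W_r$. The algorithm therefore outputs the same hypothesis for both label functions. By Claim 2.2, its error under one of them is at least $\theta_r/\pi-O(\eta)=\Omega(\eta\sqrt{\Lambda_r})$. ∎

## 5 Statistical Queries Need Log-Star Rounds

In this section $k=12K+3$, and implicit constants may depend on $k$. Let $z_0,\dots,z_r$ be independent standard normals. Put $s_j=\sum_{i\le j}\theta_iz_i$, with $s_{-1}=0$, and $p_j=1/T_j$. We replace the sign function by the sigmoid
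$$S(s)=\mathrm{sign}(s)\big(1-(1+|s|/\eta)^{-3/2}\big).$$
It adds only $O(\eta)$ noise, and its slow tails leave room for exact moment corrections. For $j\ge0$ the density of $s_j$ is at most $1/2$, so
$$\mathbf E|S(s_j+\xi)-S(s_j)|\le\mathbf E|\xi|\quad\text{for $\xi$ independent of $s_j$}.\tag{3}$$

**Lemma 5.1 (Hiding one direction).** *For $1\le j\le r$ there is a function $B_j(z_0,\dots,z_j)\in[-1,1]$ with $\mathbf E|B_j-S(s_{j-1})|=O(\theta_j)$, such that $D_j=(1-p_j)S(s_j)+p_jB_j-S(s_{j-1})$ satisfies*
$$\mathbf E[D_j\,z_{j-1}^m\,z_j^n\mid z_0,\dots,z_{j-2}]=0\qquad(0\le m,n\le k).$$

*Proof.* Write $T=T_j$, $p=p_j$, $a=z_{j-1}$, $b=z_j$ and $t=s_{j-2}/\theta_{j-1}$. Let $\rho=\theta_j/\theta_{j-1}\le e^{-19T^2}$ and $L=\theta_{j-1}/\eta=e^{20T^2}$. Put $\tilde S(u)=S(\theta_{j-1}u)$, so that $S(s_{j-1})=\tilde S(t+a)$ and $S(s_j)=\tilde S(t+a+\rho b)$.

*Cancelling the first-order term.* Fix bounded functions $\chi_0,\dots,\chi_k$ supported on $[-1,1]$ with $\int\chi_m(u)u^n\,du=\mathbb 1\{m=n\}$ for $0\le n\le k$. Let $\mu_m$ be the $m$-th Gaussian moment, and define
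$$q(b)=-\frac1{\varphi(b)}\sum_{m=1}^k\mu_{m+1}T^{-m-1}\chi_m(b/T).$$
Then $\mathbf E[(b+q(b))b^n]=0$ for $0\le n\le k$. Also $\mathbf E|q|=O(1/T)$ and $|q|=O(e^{T^2/2})$.

Let $\Delta^0=\rho(1-p)q(b)/p$, so that $|\Delta^0|\le e^{-18T^2}$, and put $B^0=\tilde S(t+a+\Delta^0)$. By (3), $\mathbf E|B^0-S(s_{j-1})|\le\theta_j\mathbf E|q|/p=O(\theta_j)$.

Let $\Delta$ equal $\rho b$ with probability $1-p$ and $\Delta^0$ with probability $p$. Then $\mathbf E[\Delta b^n]=0$ for $0\le n\le k$. With $B^0$ in place of $B_j$, the conditional moments in the lemma are
$$e_{mn}(t)=\mathbf E[(H_m(t+\Delta)-H_m(t))\,b^n],\qquad H_m(u):=\mathbf E[\tilde S(u+a)a^m].$$
We have $H_m''(u)=-\int\tilde S'(v)\,g_m'(v-u)\,dv$, where $g_m(a)=a^m\varphi(a)$. The nonnegative function $\tilde S'$ has total integral $2$, and integral at most $2(1+|u|/2)^{-3/2}$ over $|v|>|u|/2$. Splitting there gives $|H_m''(u)|=O((1+|u|)^{-3/2})$. The linear term of the Taylor expansion has mean zero, so
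$$|e_{mn}(t)|\le O\big((1+|t|)^{-3/2}\big)\,\mathbf E\big[\Delta^2(1+|\Delta|)^{3/2}|b|^n\big]=O\big(e^{-36T^2}(1+|t|)^{-3/2}\big).$$

*Cancelling the remainder.* Define
$$B_j=B^0-\frac1p\sum_{m,n=0}^k e_{mn}(t)\,\frac{\chi_m(a)\chi_n(b)}{\varphi(a)\varphi(b)}.$$
The moments now vanish exactly. The correction is supported on $|a|,|b|\le1$. Since $L^{3/2}=e^{30T^2}$, its absolute value is at most $(3L(1+|t|))^{-3/2}$. On its support,
$$1-|B^0|\ge(1+L(|t|+2))^{-3/2}\ge(3L(1+|t|))^{-3/2},$$
so $|B_j|\le1$.

Finally, $\mathbf E(1+|t|)^{-3/2}=O(\theta_{j-1})$: for $j\ge2$ the density of $t$ is at most $\theta_{j-1}$, and $\theta_0=1$. So the correction has $L^1$ norm $O(\theta_{j-1}L^{-3/2})=O(\eta)=O(\theta_j)$. ∎

*Proof of Theorem 1.4.* Let $\omega_j=\prod_{i=1}^j(1-p_i)$, $F_0=S(s_0)$ and $F_j=F_{j-1}+\omega_{j-1}D_j$. By induction,
$$F_j=\omega_jS(s_j)+\sum_{i=1}^j\omega_{i-1}p_iB_i.$$
This is a convex combination, so $|F_j|\le1$. By Lemma 5.1, (3) and (2),
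$$\mathbf E|F_r-\mathrm{sign}(s_r)|\le\mathbf E|S(s_r)-\mathrm{sign}(s_r)|+\sum_jp_j\,\mathbf E|B_j-S(s_r)|=O\Big(\eta+\sum_j\frac{\theta_j}{T_j}\Big)=O(\eta).$$
Choose a uniformly random orthonormal frame $u_0,\dots,u_r$ and set $z_j=\langle u_j,x\rangle$. The instance is $F_r$, and it has $\mathrm{opt}=O(\eta)$.

Fix the coins of the algorithm. In the *ideal run*, round $i$ is answered with exact expectations under $F_{i-1}$. The queries of round $i$ then depend only on $u_0,\dots,u_{i-2}$, and the output depends only on $u_0,\dots,u_{r-1}$. Apply Claim 2.2 to the two signs of $u_r$. It shows that the ideal output has error $\Omega(\theta_r)$ with probability at least $1/2$.

It remains to show that the ideal answers are valid with high probability. Fix a round $i$ and condition on $u_0,\dots,u_{i-2}$. The remaining frame vectors form the rows of a uniformly random orthonormal matrix $M$, with at most $r+1$ rows, in dimension $d'\ge d/2$. Let $G_M=F_r-F_{i-1}=\sum_{j\ge i}\omega_{j-1}D_j$.

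By Lemma 5.1, given $z_0,\dots,z_{i-2}$, the function $G_M$ is orthogonal to all polynomials of degree at most $k$ in $z_{i-1},\dots,z_r$. Let $M'$ be an independent copy of $M$. Expanding in Hermite polynomials in the singular bases of $MM'^\top$, and using $|G_M|\le2$, gives
$$|\langle G_M,G_{M'}\rangle|\le4\,\|MM'^\top\|_{\mathrm{op}}^{k+1},$$
where inner products are in Gaussian $L^2$.

Each entry of $MM'^\top$ is distributed as a coordinate of a random unit vector. Its moment of order $2(k+1)$ is therefore at most $(2(k+1)/d')^{k+1}$. Bounding the operator norm by the Frobenius norm and using Minkowski's inequality,
$$\mathbf E\langle G_M,G_{M'}\rangle^2\le16\Big(\frac{2(k+1)(r+1)^2}{d'}\Big)^{k+1}=O(d^{-(k+1)/2}).$$

A query of round $i$ has the form $g_0(x)+y\,g(x)$, where $|g|\le1$ and $g$ does not depend on $M$. The error of its ideal answer is $|\langle g,G_M\rangle|$. By Cauchy–Schwarz,
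$$\mathbf E\langle g,G_M\rangle^2=\big\langle g\otimes g,\ \mathbf E[G_M\otimes G_M]\big\rangle\le\big(\mathbf E\langle G_M,G_{M'}\rangle^2\big)^{1/2}=O(d^{-3K-1}).$$
By Markov's inequality and a union bound, all ideal answers are within $d^{-K}$ of the truth, except with probability $O(r/d)\le1/10$.

Let the oracle give the ideal answer when it is valid, and the true expectation otherwise. The algorithm then has error $\Omega(\theta_r)=\Omega(\eta\sqrt{\Lambda_r})$ with probability at least $2/5$ over the frame and its coins. By averaging, the same holds for some fixed frame. ∎
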